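# On the stability of set optimization problems via ordinal set order relations: classification and the Jahn–Ha minmax order

Claude

*Autonomous unpublished manuscript*

**Keywords:** *set optimization, set order relations, external stability, internal stability, minmax less order, Painlevé–Kuratowski convergence*

## ABSTRACT

We ask which set order relations make set optimization stable under Hausdorff perturbations of the data. We consider ordinal set orders. These are translation-monotone preorders on compact sets that extend the cone order and compare finite sets through the cone order alone. Such an order is externally stable exactly when its strict relation contains the strict set less relation. It is internally stable exactly when it is closed, and it then lies between the set less order and either the lower or the upper set less order. These three are the only internally stable ordinal orders compatible with addition or with unions. When every finite poset embeds in the image space, we list all internally stable ordinal orders by means of classes of finite hypergraphs. The minmax order of Jahn and Ha has neither stability property in dimension at least two. Nevertheless, we find the exact outer limit of its perturbed solution sets and prove that they converge for generic objectives. We also show that its efficient sets can have the full complexity of the projective class $\mathbf\Pi^1_3$.

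## 1. INTRODUCTION

The data of an optimization model are rarely known exactly, so one needs to know how its solutions respond to small errors. External stability says that limits of perturbed solutions solve the original problem. Internal stability says that each original solution is, up to equivalence, such a limit. In the set approach of Kuroiwa (1998), both properties depend on a prior choice: the relation used to compare sets.

Stability has mostly been studied for one relation at a time. Gutiérrez et al. (2016) and Karuna and Lalitha (2019) treated Kuroiwa's criterion under perturbations of the constraint set, and Han (2022) also perturbed the objective. Anh et al. (2020) considered the set less order, and Khushboo and Lalitha (2021) obtained convergence results for a unified preference relation. Day et al. (2025) proved external and internal stability for the upper set less order. They also pointed out that the solution structure and the qualitative properties of problems ordered by the more demanding relations of Jahn and Ha (2011) had not been analyzed. This raises two questions. For which relations do the stability theorems hold? And what replaces them when they fail?

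The closest earlier classification is that of Kuroiwa et al. (1997). They examined six extensions of the cone order, of which only the lower and upper relations are preorders (see Hamel et al., 2015). In decision theory, axioms for extending a linear order to subsets were studied by Kannai and Peleg (1984) and, with continuity, by Nehring and Puppe (1996). We know of no earlier classification of set relations by stability.

We answer the first question for the ordinal set orders of Definition 1, with continuous compact-valued objectives and compact constraint sets. Theorems 1 and 2 give necessary and sufficient conditions in any normed space ordered by a closed, convex, pointed, solid cone. Under compatibility with addition or with unions, the only internally stable ordinal orders are the three already treated in the literature. Without compatibility there can be continuum many. Theorem 3 lists all of them in spaces that contain every finite poset.

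We answer the second question for the minmax less order of Jahn and Ha. Theorem 4 identifies all possible limits of perturbed solutions. It also gives full Painlevé–Kuratowski convergence outside a meagre set of objectives, with no convexity, quasiconnectedness or domination hypothesis. Theorem 5 determines the descriptive complexity of the efficient sets; the worst case occurs for values in $\mathbb R^4$.

## 2. RESEARCH METHODS

Problems with two feasible points turn stability into a topological property of the relation. We then move finite configurations along paths on which their order type changes only finitely often, and we amalgamate finite posets. For the minmax order, we construct perturbations that control minimal and maximal points at the same time. We also use the scalarizing functional of Gerth and Weidner (1990) and basic facts on projective sets (Kechris, 1995). The category argument follows the pattern of Fort (1951); see Luo (2003) for an earlier generic stability result with set-valued maps.

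## 3. RESULTS AND DISCUSSION

Let $\mathbb X,\mathbb Y$ be nonzero real normed spaces, and let $C\subset\mathbb Y$ be a closed, convex, pointed cone with nonempty interior. We write $y\le z$ for $z-y\in C$ and $y<z$ for $z-y\in\operatorname{int}C$. Let $\mathbb B$ be the closed unit ball of $\mathbb Y$, and fix $e$ with $e+\mathbb B\subset C$. The function
$$\varphi(y)=\min\{t\in\mathbb R:y\le te\}$$
is convex and continuous. It satisfies $\varphi(y+te)=\varphi(y)+t$, and $\varphi(y)\le0$ if and only if $y\le0$.

Let $\mathcal K$ be the family of nonempty compact subsets of $\mathbb Y$, with the Hausdorff metric $d_H$. Relations on $\mathcal K$ are regarded as subsets of $\mathcal K\times\mathcal K$. The lower set less, upper set less and set less orders are given by
$$A\preceq_lB\iff B\subset A+C,\qquad A\preceq_uB\iff A\subset B-C,\qquad \preceq_s\;=\;\preceq_l\cap\preceq_u .$$
All three are closed in $\mathcal K\times\mathcal K$, and
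$$d_H(A,B)\le\varepsilon\ \Longrightarrow\ A\preceq_sB+\varepsilon e.\tag{1}$$

We denote the minimal, maximal, weakly minimal and weakly maximal points of $A$ by $\operatorname{Min}A$, $\operatorname{Max}A$, $\operatorname{WMin}A$ and $\operatorname{WMax}A$. The *minmax less order* (Jahn and Ha, 2011) is
$$A\preceq_mB\iff \operatorname{Min}A\preceq_s\operatorname{Min}B\ \text{ and }\ \operatorname{Max}A\preceq_s\operatorname{Max}B .$$
Every point of a compact set lies above a minimal point and below a maximal point. Hence, on $\mathcal K$,
$$A\preceq_mB\iff A\preceq_sB,\quad \operatorname{Min}A\subset\operatorname{Min}B-C,\quad \operatorname{Max}B\subset\operatorname{Max}A+C.\tag{2}$$
Sets that are equivalent for $\preceq_s$ have the same minimal and maximal points, so they are equivalent for $\preceq_m$.

**Definition 1.** Two pairs $(A,B)$ and $(A',B')$ of finite sets are *isomorphic* if some order isomorphism $A\cup B\to A'\cup B'$ maps $A$ onto $A'$ and $B$ onto $B'$. A preorder $\preceq$ on $\mathcal K$ is an *ordinal set order* if it has the following properties.

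(O1) $\{a\}\preceq\{b\}$ if and only if $a\le b$.

(O2) If $A\preceq B$, then $A+y\preceq B+y+c$ for all $y\in\mathbb Y$ and $c\in C$. Moreover, $A+\varepsilon e\npreceq A$ for all $A\in\mathcal K$ and $\varepsilon>0$.

(O3) If $(A,B)$ and $(A',B')$ are isomorphic finite pairs and $A\preceq B$, then $A'\preceq B'$.

Its *strict relation* is defined by $A\prec B$ if $A+\varepsilon e\preceq B$ for some $\varepsilon>0$. Its *mirror* consists of the pairs $(A,B)$ with $-B\preceq-A$.

Condition (O3) holds whenever the definition of $A\preceq B$ mentions only the points of $A$ and $B$ and the relation $\le$ among them. The orders $\preceq_l,\preceq_u,\preceq_s,\preceq_m$ are ordinal. By compactness, $A\prec_uB$ has its usual meaning $A\subset B-\operatorname{int}C$, and similarly for $\prec_l$ and $\prec_s$. The mirror of an ordinal set order is ordinal. Taking mirrors exchanges $\preceq_l$ with $\preceq_u$ and fixes $\preceq_s$.

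Some relations in the literature fall outside Definition 1. Those based on the Minkowski difference violate (O3). The certainly less and minmax certainly less orders violate (O2) in general.

**Definition 2.** Let $\Omega\subset\mathbb X$ be compact. A *problem* on $\Omega$ is a pair $(F,X)$, where $F:\Omega\to\mathcal K$ is continuous and $X\subset\Omega$ is nonempty and compact. A point $x_0\in X$ is

(i) *efficient* if $x\in X$ and $F(x)\preceq F(x_0)$ imply $F(x_0)\preceq F(x)$;

(ii) *weakly efficient* if no $x\in X$ satisfies $F(x)\prec F(x_0)$.

These points form the sets $\operatorname{Eff}(F,X)\subset\operatorname{WEff}(F,X)$. We put $[x_0]_F=\{x\in X:F(x)\preceq F(x_0)\preceq F(x)\}$.

For problems on $\Omega$, we write $(F_n,X_n)\to(F,X)$ if $F_n\to F$ uniformly in $d_H$ and $X_n\to X$ in the Hausdorff metric. In that case $F_n(x_n)\to F(x)$ whenever $x_n\to x$. The Painlevé–Kuratowski lower and upper limits are denoted by $\operatorname{Li}$ and $\operatorname{Ls}$.

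**Definition 3.** An ordinal set order is *externally stable* if, for every $\Omega$ and every $(F_n,X_n)\to(F,X)$,
$$\operatorname{Ls}\operatorname{WEff}(F_n,X_n)\subset\operatorname{WEff}(F,X).$$
It is *internally stable* if, for all such sequences,
$$[x_0]_F\cap\operatorname{Ls}\operatorname{Eff}(F_n,X_n)\ne\emptyset\quad\text{for every }x_0\in\operatorname{Eff}(F,X).$$

These are the conclusions obtained for $\preceq_u$ in Theorems 1 and 2 of Day et al. (2025). The limit arguments in the "if" parts of the next lemma are the standard ones, also used there.

**Lemma 1.** Let $\preceq$ be an ordinal set order.

(a) It is externally stable if and only if $\prec$ is open.

(b) It is internally stable if and only if $\preceq$ is closed. In this case every problem has the domination property: for each $x\in X$ there is $z\in\operatorname{Eff}(F,X)$ with $F(z)\preceq F(x)$.

*Proof.* (a) Let $\prec$ be open, and let $x_n\in\operatorname{WEff}(F_n,X_n)$ converge to $x_0$ along a subsequence. Then $x_0\in X$. If $F(y)\prec F(x_0)$ for some $y\in X$, choose $y_n\in X_n$ with $y_n\to y$. Then $F_n(y_n)\prec F_n(x_n)$ for large $n$ in the subsequence, a contradiction.

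If $\prec$ is not open, there are $(A_n,B_n)\to(A,B)$ with $A\prec B$ and $A_n\nprec B_n$. On $\Omega=X=X_n=\{p,q\}$, let $F_n$ take the values $A_n,B_n$ and let $F$ take the values $A,B$. Then $q$ is weakly efficient for every $F_n$ but not for $F$.

(b) Let $\preceq$ be closed. The sets $S(x)=\{z\in X:F(z)\preceq F(x)\}$ are nonempty and compact. A chain of them has a common point $w$, and all its members contain $S(w)$. By Zorn's lemma, each $S(x)$ contains a minimal $S(z)$, and this $z$ is efficient. This proves the domination property.

Given $x_0\in\operatorname{Eff}(F,X)$, choose $x_n\in X_n$ with $x_n\to x_0$, and $z_n\in\operatorname{Eff}(F_n,X_n)$ with $F_n(z_n)\preceq F_n(x_n)$. Any cluster point $z_0$ of $(z_n)$ lies in $X$ and satisfies $F(z_0)\preceq F(x_0)$. Hence $z_0\in[x_0]_F$.

If $\preceq$ is not closed, there are $(A_n,B_n)\to(A,B)$ with $A_n\preceq B_n$ and $A\npreceq B$. On $\{p,q\}$, let $F_n$ take the values $A_n-e/n$, $B_n$ and let $F$ take the values $A,B$. By (O2), $p$ is the only efficient point for $F_n$. However, $q$ is efficient for $F$ and $[q]_F=\{q\}$. ∎

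### External stability of ordinal set orders

The next lemma shows that a closed preorder cannot accept translations of a whole set without also accepting independent increases of its points.

**Lemma 2.** Every closed preorder $\trianglelefteq$ on $\mathcal K$ that contains an ordinal set order $\preceq$ also contains $\preceq_s$.

*Proof.* Call a tuple $(v_1,\dots,v_k)$ in $\mathbb Y$ *tie-free* if $\varphi(v_i-v_j)\ne0$ for all $i\ne j$. For such a tuple, choose open balls $U_i$ around $v_i$ such that $\varphi$ has constant nonzero sign on $U_i-U_j$ for $i\ne j$. These balls are disjoint, and whether a point of $U_i$ lies below a point of $U_j$ depends only on $(i,j)$.

Put $V=\{v_1,\dots,v_k\}$. If $p_i,q_i\in U_i$ and $p_i<q_i$ for all $i$, then $(\{p_i\}_i,\{q_i\}_i)$ is isomorphic to $(V,V+\varepsilon e)$ for small $\varepsilon>0$. By (O2) and (O3),
$$\{p_1,\dots,p_k\}\preceq\{q_1,\dots,q_k\}.\tag{3}$$

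Now let $A\preceq_sB$ be finite sets. List them, with repetitions, as $a_1,\dots,a_k$ and $b_1,\dots,b_k$ with $a_i\le b_i$. For $\varepsilon>0$, $s\in\mathbb R^k$ and $t\in[0,1]$, put
$$p_i(t)=a_i+s_ie+t(b_i-a_i+\varepsilon e),\qquad P(t)=\{p_1(t),\dots,p_k(t)\}.$$
Then $p_i(t)<p_i(t')$ for $t<t'$, and
$$\varphi(p_i(t)-p_j(t))=g_{ij}(t)+s_i-s_j,$$
where $g_{ij}$ is convex, continuous and independent of $s$.

A continuous convex function on $[0,1]$ takes each value other than its minimum at most twice. Choose $s$ outside the finitely many hyperplanes $s_j-s_i=\min g_{ij}$, $i\ne j$. Then $(p_i(t))_i$ is tie-free for all $t$ outside a finite set $0=t_0<\dots<t_r=1$.

By (3), each point of $(t_j,t_{j+1})$ has a neighbourhood in which $t<t'$ implies $P(t)\preceq P(t')$. By compactness and transitivity, the same holds for all $t<t'$ in $(t_j,t_{j+1})$. Closedness gives $P(t_j)\trianglelefteq P(t_{j+1})$, and hence $P(0)\trianglelefteq P(1)$. Letting $s\to0$ and then $\varepsilon\to0$, we obtain $A\trianglelefteq B$.

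Finally, let $A\preceq_sB$ be compact. The compact set $\{(a,b)\in A\times B:a\le b\}$ projects onto $A$ and onto $B$. Projecting finer and finer finite nets of it gives finite sets $A_n\preceq_sB_n$ that converge to $A$ and $B$. Thus $A\trianglelefteq B$. ∎

**Theorem 1.** An ordinal set order is externally stable if and only if $\prec_s\;\subset\;\prec$.

*Proof.* Assume $\prec_s\;\subset\;\prec$, and let $A+5\varepsilon e\preceq B$ with $\varepsilon>0$. If $A',B'$ are within $\varepsilon$ of $A,B$, then (1) gives
$$A'+\varepsilon e\prec_sA+3\varepsilon e\preceq B-2\varepsilon e\prec_sB'.$$
Hence $A'\prec B'$. So $\prec$ is open, and Lemma 1(a) applies.

Conversely, assume that $\prec$ is open. Define $A\trianglelefteq B$ to mean that $A\preceq B+\varepsilon e$ for all $\varepsilon>0$. This is a preorder containing $\preceq$. To see that it is closed, let $A_n\trianglelefteq B_n$ and $(A_n,B_n)\to(A,B)$. Since $A-\varepsilon e\prec A$ and $B\prec B+\varepsilon e$, openness gives, for large $n$,
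$$A-\varepsilon e\preceq A_n\preceq B_n+\varepsilon e\preceq B+2\varepsilon e .$$
Thus $A\trianglelefteq B$. By Lemma 2, $\trianglelefteq$ contains $\preceq_s$. Therefore $A+2\varepsilon e\preceq_sB$ implies $A+\varepsilon e\preceq B$. ∎

### Internal stability of ordinal set orders

By Lemma 2, every closed ordinal set order contains $\preceq_s$. We use this fact freely.

**Lemma 3.** Let $\preceq$ be a closed ordinal set order.

(a) The relation $\preceq$ is the closure of the set of its finite pairs.

(b) Let $A,B$ be finite, with $A\preceq B$ and $A\npreceq_uB$. Then $A'\preceq B$ for every $A'\in\mathcal K$ with $A'\preceq_lA$.

*Proof.* (a) Let $A\preceq B$, and let $A_n,B_n$ be finite $1/n$-nets of $A,B$. By (1), $A_n-e/n\preceq A\preceq B\preceq B_n+e/n$.

(b) Choose a maximal point $a$ of $A\setminus(B-C)$, and put $P=(A\setminus\{a\})\cup B$. No point of $P$ is $\ge a$, so no point of $P$ is $\ge a+te$ for $t\ge0$. Put
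$$A_t=(A\setminus\{a\})\cup\{a+te\}.$$
For $p\in P$ we have $p\le a+te$ exactly when $t\ge\varphi(p-a)$. Hence there are $0=t_0<\dots<t_r<t_{r+1}=\infty$ such that, for each $j$, the pairs $(A_t,B)$ with $t\in[t_j,t_{j+1})$ are all isomorphic.

The relation $A_t\preceq B$ holds at $t=0$. It passes from $t_j$ to all of $[t_j,t_{j+1})$ by (O3), and then to $t_{j+1}$, if finite, by closedness. So it holds for all $t\ge0$.

If $A'\preceq_lA$, then $A'\preceq_lA_t$. For large $t$ we also have $A'\subset a+te-C$. Thus $A'\preceq_sA_t\preceq B$. ∎

We call $\preceq$ *compatible with addition* if $A\preceq B$ implies $A+D\preceq B+D$ for all $D\in\mathcal K$. We call it *compatible with unions* if $A\preceq B$ implies $A\cup D\preceq B\cup D$ for all $D\in\mathcal K$.

**Theorem 2.** An ordinal set order $\preceq$ is internally stable if and only if it is closed. In that case:

(a) it is also externally stable;

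(b) either $\ \preceq_s\;\subset\;\preceq\;\subset\;\preceq_l\ $ or $\ \preceq_s\;\subset\;\preceq\;\subset\;\preceq_u$;

(c) if it is compatible with addition or with unions, then it is one of $\preceq_l,\preceq_u,\preceq_s$.

Conversely, these three orders are internally stable and have both compatibility properties.

*Proof.* The first assertion is Lemma 1(b), and the last is immediate from it and the definitions. Part (a) follows from Lemma 2 and Theorem 1.

(b) Suppose that $\preceq$ is not contained in $\preceq_u$. Since $\preceq_u$ is closed, Lemma 3(a) gives finite sets with $A\preceq B$ and $A\npreceq_uB$. For large $T$ we have $\{-Te,2Te\}\preceq_lA$ and $B\preceq_s\{Te\}$. Lemma 3(b) yields $\{-Te,2Te\}\preceq\{Te\}$. By (O3),
$$\{p,r\}\preceq\{q\}\quad\text{whenever }p<q<r.\tag{4}$$
If $\preceq$ were not contained in $\preceq_l$ either, the same argument for its mirror would give $\{q\}\preceq\{p,r\}$ whenever $p<q<r$. Then
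$$\{2e\}\preceq\{0,3e\}\preceq\{e\},$$
contrary to (O1).

(c) Passing to the mirror if necessary, assume $\preceq\;\subset\;\preceq_l$. If $\preceq$ differs from $\preceq_s$, it is not contained in $\preceq_u$, so (4) holds. Letting $p\to q$ gives $\{q,q+te\}\preceq\{q\}$ for all $q$ and all $t>0$.

Let $A\preceq_lB$. Under compatibility with addition, put $D_t=B\cup(B+te)$. Under compatibility with unions, fix $q\in B$ and put $D_t=B\cup\{q+te\}$. In both cases $D_t\preceq B$, and $A\preceq_sD_t$ for large $t$. Hence $A\preceq B$, so $\preceq$ equals $\preceq_l$. ∎

We now describe the orders that lie between the bounds in Theorem 2(b).

**Definition 4.** A *hypergraph* is a pair $H=(V,\mathcal E)$, where $V$ is a finite set and $\mathcal E$ is a nonempty family of nonempty subsets of $V$. We write $H\to H'$ if there is a map $\alpha:V\to V'$ such that

(i) for each $E\in\mathcal E$ there is $E'\in\mathcal E'$ with $\alpha(E)\subset E'$;

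(ii) for each $E'\in\mathcal E'$ there is $E\in\mathcal E$ with $\alpha(E)\subset E'$.

A class $\mathcal H$ of hypergraphs is *saturated* if $H\in\mathcal H$ and $H\to H'$ imply $H'\in\mathcal H$.

The relation $\to$ is a preorder. It is a two-sided variant of the Galois–Tukey morphisms between relations (see Blass, 2010).

If $A$ is finite, $B\in\mathcal K$ and $A\preceq_lB$, put
$$H(A,B)=(A,\{E_b:b\in B\}),\qquad E_b=\{a\in A:a\le b\}.$$
For finite $A,A'$ we have
$$A'\preceq_lA\preceq_lB\preceq_sB'\ \Longrightarrow\ H(A,B)\to H(A',B').\tag{5}$$
Indeed, any map $\alpha:A\to A'$ with $\alpha(a)\le a$ satisfies (i) and (ii).

**Definition 5.** Let $\mathcal H$ be saturated. For $A,B\in\mathcal K$, write $A\,L_{\mathcal H}\,B$ if for every $\varepsilon>0$ there is a finite $A_0\subset A$ with
$$A_0\preceq_lB+\varepsilon e\quad\text{and}\quad H(A_0,B+\varepsilon e)\in\mathcal H .$$
Write $A\preceq_{\mathcal H}B$ if $A\preceq_sB$ or $A\,L_{\mathcal H}\,B$.

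The empty class gives $\preceq_s$, and the class of all hypergraphs gives $\preceq_l$.

We call $(\mathbb Y,C)$ *universal* if every finite poset is order isomorphic to a subset of $\mathbb Y$. For example, $\ell^\infty$ with its usual cone is universal: send each element of the poset to the indicator function of the set of elements below it. The same construction with disjoint bump functions works in $C[0,1]$.

**Theorem 3.** (a) For every saturated $\mathcal H$, the relation $\preceq_{\mathcal H}$ and its mirror are internally stable ordinal set orders.

(b) If $(\mathbb Y,C)$ is universal, there are no others. More precisely, $\mathcal H\mapsto\;\preceq_{\mathcal H}$ is then a bijection from the saturated classes onto the internally stable ordinal set orders contained in $\preceq_l$.

*Proof.* (a) Write $L=L_{\mathcal H}$. This relation is invariant under translating both sets by the same vector. It is contained in $\preceq_l$, because $\preceq_l$ is closed. If $A'\preceq_lA$ and $A_0\subset A$ is finite, then $A_0'\preceq_lA_0$ for some finite $A_0'\subset A'$. Hence (5) gives
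$$A'\preceq_lA,\quad A\,L\,B,\quad B\preceq_sB'\ \Longrightarrow\ A'\,L\,B'.\tag{6}$$
Since $L\subset\;\preceq_l$, it follows that $\preceq_{\mathcal H}$ is transitive. It lies between $\preceq_s$ and $\preceq_l$, so (O1) and (O2) hold.

Let $A_n\,L\,B_n$ and $(A_n,B_n)\to(A,B)$. By (1) and (6), $A\,L\,(B+2\varepsilon e)$ for every $\varepsilon>0$. By Definition 5 this gives $A\,L\,B$. So $L$ and $\preceq_{\mathcal H}$ are closed.

For finite $A,B$ and small $\varepsilon>0$, we have $a\le b+\varepsilon e$ exactly when $a\le b$. Also $A\preceq_lA_0$ for every $A_0\subset A$. Using (5), we obtain for finite sets
$$A\,L\,B\iff A\preceq_lB\ \text{ and }\ H(A,B)\in\mathcal H.\tag{7}$$
This proves (O3). Lemma 1(b) now gives (a).

(b) Let $\preceq\;\subset\;\preceq_l$ be a closed ordinal set order. Call a finite pair $(A,B)$ *free* if $D\preceq B$ for every $D\in\mathcal K$ with $D\preceq_lA$. By Lemma 3(b), for finite sets,
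$$A\preceq B\iff A\preceq_sB\ \text{ or }\ (A,B)\text{ is free}.\tag{8}$$
If $q$ is strictly above all points of $A\cup B$, the same lemma shows that
$$(A,B)\text{ is free}\iff A\cup\{q\}\preceq B.\tag{9}$$
Hence freeness is invariant under isomorphism. It also passes from $(A,B)$ to any finite pair $(A',B')$ with $A'\preceq_lA$ and $B\preceq_sB'$.

*Claim.* Suppose that $(A,B)$ is free, that $A'\preceq_lB'$ are finite, and that $H(A,B)\to H(A',B')$. Then $(A',B')$ is free.

Replace $A$ and $A'$ by $\operatorname{Min}A-\varepsilon e$ and $\operatorname{Min}A'-\varepsilon e$, with $\varepsilon>0$ small. The hypotheses persist, by (5) and because a small downward shift does not change the hypergraphs. The conclusion for the original pair follows by letting $\varepsilon\to0$, since $\preceq$ is closed.

After this replacement, no point of $B$ is $\le$ a point of $A$. Otherwise one of the original minimal points would lie strictly below another. The same holds for $B'$ and $A'$.

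Let $\alpha$ witness $H(A,B)\to H(A',B')$. Take disjoint copies of $A',A,B,B'$, regarded as four layers in this order. On their union, take the transitive closure of the following relations:

- the given orders on $A\cup B$ and on $A'\cup B'$;
- $\alpha(a)\le a$ for $a\in A$;
- $b\le b'$ for $b\in B$ and $b'\in B'$ with $\alpha(E_b)\subset E_{b'}$.

No generating relation leads to an earlier layer. Therefore the closure is a partial order, and it induces the given order on $A\cup B$.

It also induces the given order on $A'\cup B'$. Indeed, a chain between two points of $A'\cup B'$ that visits the middle layers reduces to
$$a'\le\alpha(a)\le a\le b\le b_1'\le b',\qquad\text{with }\alpha(E_b)\subset E_{b_1'}.$$
Since $a\in E_b$, the relation $\alpha(a)\le b_1'$ already held in $A'\cup B'$. Hence so did $a'\le b'$.

Embed this poset in $\mathbb Y$, and denote the images of the layers by hats. The pair $(\hat A,\hat B)$ is free, being isomorphic to $(A,B)$. By construction $\hat A'\preceq_l\hat A$, and Definition 4 gives $\hat B\preceq_s\hat B'$. So $(\hat A',\hat B')$ is free, and therefore $(A',B')$ is free. This proves the claim.

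Let $\mathcal H$ consist of all $H$ such that $H(A,B)\to H$ for some free pair $(A,B)$. This class is saturated. By the claim, (7) and (8), the orders $\preceq$ and $\preceq_{\mathcal H}$ agree on finite sets. By Lemma 3(a), they are equal.

For uniqueness, let $\mathcal H$ be any saturated class. By (6), (7) and (9), a finite pair with $A\preceq_lB$ is free for $\preceq_{\mathcal H}$ exactly when $H(A,B)\in\mathcal H$. Every hypergraph $(V,\mathcal E)$ is isomorphic to some $H(A,B)$: embed the poset on $V\sqcup\mathcal E$ in which $v$ lies below $E$ when $v\in E$. Hence $\preceq_{\mathcal H}$ determines $\mathcal H$.

By Theorem 2(b), every remaining internally stable ordinal set order is the mirror of one contained in $\preceq_l$. ∎

**Remark 1.** A set relation is normally defined by one rule for all ordered spaces. Suppose such a rule gives an internally stable ordinal set order on every $(\mathbb Y,C)$, and that (O3) also holds for pairs in different spaces. Then there is a single class $\mathcal H$ such that the rule is $\preceq_{\mathcal H}$ on all spaces, or its mirror on all spaces. To see this, apply Theorem 3 in $\ell^\infty$, transfer the result to finite pairs in other spaces by (O3) and (7), and use Lemma 3(a).

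**Example 1.** Let $\tau^*(H)$ be the least total mass of a nonnegative weight on $V$ that gives mass at least $1$ to every $E\in\mathcal E$. Pushing weights forward shows that $H\to H'$ implies $\tau^*(H')\le\tau^*(H)$. So the classes $\{H:\tau^*(H)\le r\}$, $r\ge1$, are saturated. They are pairwise distinct, because the hypergraph of all $k$-element subsets of an $n$-element set has $\tau^*=n/k$. Hence a universal space carries continuum many internally stable ordinal set orders.

With integer weights and $r=p$, condition (7) says that at most $p$ points of $A$ suffice to dominate $B$. Comparisons of this kind underlie the vectorization scheme of Eichfelder et al. (2022).

### Stability and solution structure for the minmax order

**Corollary 1.** The only internally stable ordinal set order contained in $\preceq_s$ is $\preceq_s$ itself. The smallest closed preorder containing $\preceq_m$ is $\preceq_s$. If $\dim\mathbb Y\ge2$, then $\preceq_m$ is neither externally nor internally stable.

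*Proof.* The first two statements follow from Lemmas 1 and 2 and from (2).

If $\dim\mathbb Y\ge2$, the connected set $\mathbb Y\setminus\{0\}$ is not the union of the disjoint, relatively closed sets $C\setminus\{0\}$ and $-C\setminus\{0\}$. Take $v\notin C\cup(-C)$, and scale it so that $v\not\le e$. Put $A=\{-e,v-e\}$ and $B=\{0,Te\}$, with $T$ large. Then $A\prec_sB$. However, $\operatorname{Min}A=A$ is not contained in $\operatorname{Min}B-C=-C$, so $A\npreceq_mB$. Theorems 1 and 2(a) give the result. ∎

Thus no closed preorder both extends the minmax order and remains more demanding than the set less order. The perturbed minmax solutions can still be described exactly. Define
$$A\sqsubset B\iff A\prec_sB,\quad \operatorname{WMin}A\subset\operatorname{Min}B-\operatorname{int}C,\quad \operatorname{WMax}B\subset\operatorname{Max}A+\operatorname{int}C,$$
and
$$R(F,X)=\{x\in X:\text{ no }y\in X\text{ satisfies }F(y)\sqsubset F(x)\}.$$
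Solution sets for $\preceq_m$ are denoted by $\operatorname{Eff}_m$ and $\operatorname{WEff}_m$.

**Lemma 4.** (a) The relation $\sqsubset$ is open and is contained in $\prec_m$.

(b) If $(A,B)$ lies in the closure of $\preceq_m$, then
$$A\preceq_sB,\qquad\operatorname{Min}A\subset\operatorname{WMin}B-C,\qquad\operatorname{Max}B\subset\operatorname{WMax}A+C .$$

*Proof.* Let $A_n\to A$ in $\mathcal K$. Every sequence $a_n\in A_n$ has a subsequence converging to a point of $A$. If $a_n\in\operatorname{WMin}A_n$, the limit lies in $\operatorname{WMin}A$, because $<$ is open.

Moreover, $\operatorname{Min}A\subset\operatorname{Li}\operatorname{Min}A_n$. Indeed, let $a_n\in A_n$ converge to $a\in\operatorname{Min}A$, and choose $a_n'\in\operatorname{Min}A_n$ with $a_n'\le a_n$. Every cluster point of $(a_n')$ lies in $A$ and below $a$, so it equals $a$. The same facts hold for maximal points.

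(a) Let $A\sqsubset B$ and $(A_n,B_n)\to(A,B)$. By (1), $A_n\prec_sB_n$ for large $n$. Suppose that, along a subsequence, there are points $a_n\in\operatorname{WMin}A_n$ outside $\operatorname{Min}B_n-\operatorname{int}C$. We may assume $a_n\to a\in\operatorname{WMin}A$. Then $a<b$ for some $b\in\operatorname{Min}B$, and $b$ is a limit of points $b_n\in\operatorname{Min}B_n$. Hence $a_n<b_n$ eventually, a contradiction. The third condition is treated symmetrically.

So $\sqsubset$ is open. In particular, $A\sqsubset B$ implies $A+\varepsilon e\sqsubset B$ for small $\varepsilon>0$, and then $A+\varepsilon e\preceq_mB$ by (2).

(b) Let $A_n\preceq_mB_n$ converge to $(A,B)$. Then $A\preceq_sB$. Each $a\in\operatorname{Min}A$ is a limit of points $a_n\in\operatorname{Min}A_n$, and $a_n\le b_n$ for some $b_n\in\operatorname{Min}B_n$. A cluster point of $(b_n)$ lies in $\operatorname{WMin}B$ and above $a$. The last inclusion is symmetric. ∎

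**Lemma 5.** Let $x_0\in R(F,X)$. Arbitrarily close to $F$ in the uniform metric there is a continuous $G:\Omega\to\mathcal K$ such that $x_0\in\operatorname{Eff}_m(G,X)$ and
$$x_0\in\operatorname{Li}\operatorname{Eff}_m(G_n,X_n)\quad\text{whenever }(G_n,X_n)\to(G,X).$$

*Proof. Step 1: two perturbations of a set.* The set $W=\bigcup_{y\in\Omega}F(y)$ is compact. For each nonzero $c\in C$, the Hahn–Banach theorem gives a continuous linear functional that is nonnegative on $C$ and positive at $c$. The set
$$M=\{e\}\cup\big((C\cap(W-W))\setminus\{0\}\big)$$
is a separable metric space, so the open sets where countably many of these functionals are positive cover it. A weighted sum gives a continuous linear functional $\ell$ that is nonnegative on $C$ and positive on $M$. Scale it so that $\ell(e)\le1$ and $|\ell|<1/2$ on $W$.

Fix $\tau\in(0,1)$. For compact $A,B\subset W$, put
$$a^\pm=a\pm\tau\big(\tfrac12+\ell(a)\big)e,\qquad PA=\{a^+,a^-:a\in A\},$$
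$$b_\pm=b\pm\tau\big(\tfrac12-\ell(b)\big)e,\qquad QB=\{b_+,b_-:b\in B\}.$$
We claim that
$$\{a^-:a\in\operatorname{WMin}A\}\subset\operatorname{Min}PA,\qquad \operatorname{WMax}PA\subset\{a^+:a\in\operatorname{Max}A\},\tag{10}$$
$$\{b_+:b\in\operatorname{WMax}B\}\subset\operatorname{Max}QB,\qquad \operatorname{WMin}QB\subset\{b_-:b\in\operatorname{Min}B\}.\tag{11}$$

Let $a\in\operatorname{WMin}A$, and let $z\in PA$ satisfy $z\le a^-$. Then $p^-\le z\le a^-$ for some $p\in A$, so
$$p-a\le\tau\,\ell(p-a)\,e .$$
Applying $\ell$ and using $\tau\ell(e)<1$ gives $\ell(p-a)\le0$. Strict inequality would imply $p<a$, which is impossible. Thus $\ell(p-a)=0$ and $p\le a$. Since $\ell$ is positive on $M$, we get $p=a$ and $z=a^-$. This proves the first inclusion in (10).

For the second, note that $a^-<a^+$. Also, $a^+<p^+$ whenever $a\le p$ are distinct points of $A$. Finally, (11) follows from the same argument applied to $-B$, since $QB=-P(-B)$.

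*Step 2: a consequence for domination.* We have $\|e\|\ge1$, since $0\notin\operatorname{int}C$. Put $\kappa=\tau\|e\|\ge\tau$. We claim that
$$(PA,\ QB-7\kappa e)\in\operatorname{cl}(\preceq_m)\ \Longrightarrow\ A\sqsubset B.\tag{12}$$
We apply Lemma 4(b), together with (10) and (11). First,
$$A-\tau e\preceq_sPA\preceq_sQB-7\kappa e\preceq_sB+(\tau-7\kappa)e,$$
so $A\prec_sB$. Next, for $a\in\operatorname{WMin}A$ there is $b\in\operatorname{Min}B$ with $a^-\le b_--7\kappa e$, and hence $a<b$. Finally, for $b\in\operatorname{WMax}B$ there is $a\in\operatorname{Max}A$ with $a^+\le b_+-7\kappa e$, and again $a<b$. This proves (12).

*Step 3: construction of $G$.* Put $B'=QF(x_0)$ and $A_y=PF(y)$. Choose $r>0$ so that $d_H(F(y),F(x_0))\le\kappa$ on
$$N=\{y\in\Omega:\|y-x_0\|\le5r\}.$$
Then $d_H(A_y,B')\le3\kappa$ on $N$. Let $Z=B'\cup PW$ and $D=(Z-Z)\cap3\kappa\mathbb B$. The set $D$ is compact, and
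$$A_y\subset B'+D,\qquad B'\subset A_y+D\qquad(y\in N).$$
With $t=\|y-x_0\|/r$, define
$$G(y)=\begin{cases}
B'-7\kappa(1-t)e,&0\le t\le1,\\
B'+(t-1)D,&1\le t\le2,\\
(B'+D)\cup(A_y+(t-2)D),&2\le t\le3,\\
(B'+(4-t)D)\cup(A_y+D),&3\le t\le4,\\
A_y+(5-t)D,&4\le t\le5,\\
A_y,&t\ge5 .
\end{cases}$$
The formulas agree at the junctions, so $G$ is continuous. Its distance from $F$ is at most $9\kappa\|e\|$, which tends to $0$ with $\tau$.

For $1\le t\le5$ we have $d_H(G(y),B')\le6\kappa$, so $G(x_0)+\kappa e\preceq_sG(y)$ by (1). For $0<t\le1$ we have $G(y)=G(x_0)+7\kappa te$. Consequently,
$$y\in N,\quad G(y)\preceq_sG(x_0)\ \Longrightarrow\ y=x_0.\tag{13}$$

*Step 4: persistence.* Let $(G_n,X_n)\to(G,X)$, and choose $x_n\in X_n$ with $x_n\to x_0$. For large $n$ we have $x_n\in N$. Lemma 1(b) gives a $\preceq_s$-efficient point $z_n$ of $(G_n,X_n\cap N)$ with $G_n(z_n)\preceq_sG_n(x_n)$. By (13) and compactness, $z_n\to x_0$.

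Suppose that $z_n\notin\operatorname{Eff}_m(G_n,X_n)$ for infinitely many $n$. For these $n$, choose $y_n\in X_n$ such that $G_n(y_n)\preceq_mG_n(z_n)$ but not conversely. If $y_n\in N$, these two sets would be equivalent for $\preceq_s$, and hence for $\preceq_m$. So $y_n\notin N$.

A cluster point $y$ of $(y_n)$ lies in $X$ and satisfies $G(y)=PF(y)$. The pair $(G(y),G(x_0))$ lies in the closure of $\preceq_m$. By (12), $F(y)\sqsubset F(x_0)$, contrary to $x_0\in R(F,X)$. Hence $z_n\in\operatorname{Eff}_m(G_n,X_n)$ for large $n$.

For the constant sequence $(G,X)$ with $x_n=x_0$, (13) gives $z_n=x_0$. Thus $x_0\in\operatorname{Eff}_m(G,X)$. ∎

Let $\mathcal F$ be the space of continuous maps $\Omega\to\mathcal K$ with the uniform metric. If $\mathbb Y$ is a Banach space, then $\mathcal F$ is complete, so the complement of a meagre subset is dense.

**Theorem 4.** Let $X\subset\Omega$ be nonempty and compact.

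(a) If $(F_n,X_n)\to(F,X)$, then
$$\operatorname{Ls}\operatorname{WEff}_m(F_n,X_n)\subset R(F,X).$$
Conversely, for each $x_0\in R(F,X)$ there are $F_n\to F$ with $x_0\in\operatorname{Eff}_m(F_n,X)$ for all $n$.

(b) The inclusion $\operatorname{Ls}\operatorname{WEff}_m(F_n,X_n)\subset\operatorname{WEff}_m(F,X)$ holds for all $(F_n,X_n)\to(F,X)$ if and only if $R(F,X)=\operatorname{WEff}_m(F,X)$.

(c) For every $F$ outside a meagre subset of $\mathcal F$, and every $(F_n,X_n)\to(F,X)$, both $\operatorname{Eff}_m(F_n,X_n)$ and $\operatorname{WEff}_m(F_n,X_n)$ converge in the Painlevé–Kuratowski sense to
$$R(F,X)=\operatorname{cl}\operatorname{Eff}_m(F,X).$$

*Proof.* (a) Let $x_n\in\operatorname{WEff}_m(F_n,X_n)$ converge to $x_0$ along a subsequence. Suppose that $F(y)\sqsubset F(x_0)$ with $y\in X$, and choose $y_n\in X_n$ with $y_n\to y$. Lemma 4(a) gives $F_n(y_n)\prec_mF_n(x_n)$ for large $n$ in the subsequence, a contradiction. The converse follows from Lemma 5.

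(b) This follows from (a), because $\operatorname{WEff}_m(F,X)\subset R(F,X)$.

(c) Let $(U_j)$ be a countable base of open subsets of $\Omega$. Let $\mathcal G_j$ be the set of $G\in\mathcal F$ such that every problem sufficiently close to $(G,X)$ has a $\preceq_m$-efficient point in $U_j$. Each $\mathcal G_j$ is open, so
$$\mathcal M=\bigcup_j\big(\operatorname{cl}\mathcal G_j\setminus\mathcal G_j\big)$$
is meagre.

Let $F\notin\mathcal M$. If $U_j$ meets $R(F,X)$, then Lemma 5 gives $F\in\operatorname{cl}\mathcal G_j$, and hence $F\in\mathcal G_j$. Together with (a), this yields
$$R(F,X)\subset\operatorname{Li}\operatorname{Eff}_m(F_n,X_n)\subset\operatorname{Ls}\operatorname{WEff}_m(F_n,X_n)\subset R(F,X).$$
So both sequences converge to $R(F,X)$. The constant sequence shows that this set is $\operatorname{cl}\operatorname{Eff}_m(F,X)$. ∎

It remains to describe the solution sets themselves. For a closed order, $\operatorname{Eff}(F,X)$ is a $G_\delta$ set. Indeed, its complement in $X$ is a projection of the $\sigma$-compact set
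$$\{(x,y)\in X^2:F(y)\preceq F(x),\ F(x)\npreceq F(y)\}.$$
The minmax order behaves very differently.

Recall that $\mathbf\Sigma^1_1$ is the class of analytic sets, $\mathbf\Pi^1_n$ consists of the complements of $\mathbf\Sigma^1_n$ sets, and $\mathbf\Sigma^1_{n+1}$ consists of the projections of $\mathbf\Pi^1_n$ sets. We use two standard facts about a Cantor set $K$ (Kechris, 1995, Sections 14 and 37). First, this hierarchy is strict on $K$. Second, $E\subset K$ is $\mathbf\Pi^1_3$ if and only if there is a $G_\delta$ set $\Gamma\subset K^4$ with
$$x\notin E\iff\exists y\in K\ \ \forall z\in K\ \ \exists w\in K:\ (x,y,z,w)\in\Gamma.\tag{14}$$

**Theorem 5.** (a) For every problem $(F,X)$, the set $\operatorname{Eff}_m(F,X)$ is $\mathbf\Pi^1_3$.

(b) Let $\mathbb X=\mathbb R$, $\mathbb Y=\mathbb R^4$ and $C=\mathbb R^4_+$. Let $K\subset[0,1]$ and $K'\subset[2,3]$ be Cantor sets, and let $\Omega=X=K\cup K'$. For every $\mathbf\Pi^1_3$ set $E\subset K$ there is a continuous $F:X\to\mathcal K$ with
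$$\operatorname{Eff}_m(F,X)=E\cup K'.$$

*Proof.* (a) The set $W=\bigcup_{x\in X}F(x)$ is compact. The pairs $(x,a)\in X\times W$ with $a\in F(x)\setminus\operatorname{Min}F(x)$ form a projection of a $\sigma$-compact set. So the condition $a\in\operatorname{Min}F(x)$ is Borel, and likewise for $\operatorname{Max}$.

By (2), the condition $F(y)\preceq_mF(x)$ is therefore $\mathbf\Pi^1_2$. A point $x$ is efficient exactly when, for every $y\in X$, either $F(y)\npreceq_mF(x)$ or $F(x)\preceq_sF(y)$. This condition is $\mathbf\Pi^1_3$.

(b) Identify $K'$ with $K^2$ by a homeomorphism. Take $\Gamma$ as in (14), and write $\Gamma=\bigcap_{k\ge1}\{d_k>0\}$ with continuous functions $d_k:K^4\to[0,1]$. Choose continuous injections $h:K^3\to[0,1]$ and $g:K^4\to[0,1]$.

For $\xi=(x,y,z,w)$, abbreviate $h=h(x,y,z)$ and $g=g(\xi)$, and put
$$b(\xi)=(h,-h,g,-g),\qquad b_k(\xi)=b(\xi)+\tfrac1k\,(-1,0,d_k(\xi),0),$$
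$$a(x,y,z)=(h,-h,-2,-2),\qquad o=(-1,-1,-1,-1).$$
Define $F$ on $K$ and on $K^2$ by
$$F(x)=B_x=\{b(\xi),\,b_k(\xi):\xi\in\{x\}\times K^3,\ k\ge1\},$$
$$F(x,y)=A_{x,y}=\{o\}\cup\{a(x,y,z):z\in K\}.$$
Since $b_k\to b$ uniformly, the map $F$ is compact-valued and continuous.

By the last two coordinates, $b(\xi')\le b(\xi)$ forces $\xi'=\xi$. Likewise, $b_k(\xi')\le b(\xi)$ holds exactly when $\xi'=\xi$ and $d_k(\xi)=0$. Hence, for $\xi\in\{x\}\times K^3$,
$$b(\xi)\in\operatorname{Min}B_x\iff\xi\in\Gamma.\tag{15}$$
By the first two coordinates, $a(x',y,z)$ lies below no point $b_k(\xi)$. It lies below $b(\xi)$ exactly when $\xi=(x',y,z,w)$ for some $w$.

Each $A_{x',y}$ is an antichain, and its point $o$ lies below all of $B_x$. So (2) and (15) give
$$A_{x',y}\preceq_mB_x\iff A_{x',y}\subset\operatorname{Min}B_x-C\iff x'=x\ \text{ and }\ \forall z\,\exists w:(x,y,z,w)\in\Gamma.$$

There are no other comparisons between values at distinct points of $X$, even for $\preceq_u$. The third coordinate excludes $B_x\preceq_uA_{x',y}$. In every value of $F$, the first two coordinates of each point have sum at most $0$. A point with sum $0$ can therefore lie only below points with the same first two coordinates. Since $h$ is injective, $B_{x'}\preceq_uB_x$ forces $x'=x$, and $A_{x',y'}\preceq_uA_{x,y}$ forces $(x',y')=(x,y)$.

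Hence every point of $K'$ is efficient. By (14), a point of $K$ is efficient exactly when it belongs to $E$. ∎

**Corollary 2.** There is a continuous problem on a compact subset of $\mathbb R$, with compact values in $\mathbb R^4$, whose minmax efficient set is neither analytic nor coanalytic. If ZFC is consistent, it does not prove that the minmax efficient sets of all such problems are Lebesgue measurable.

*Proof.* The first statement follows from Theorem 5(b) and the strictness of the projective hierarchy. The axiom of constructibility is consistent with ZFC if ZFC is, and it implies that $[0,1]$ has a nonmeasurable $\mathbf\Sigma^1_2$ subset $S$ (Jech, 2003, Chapter 25). Up to a null set, $[0,1]$ is a countable union of Cantor sets. So $S\cap K$ is nonmeasurable for one of them. Apply Theorem 5(b) to $E=S\cap K$. ∎

## 4. CONCLUSION

For ordinal set orders on compact sets, external stability is equivalent to containing the strict set less relation, and internal stability is equivalent to closedness. Under compatibility with addition or with unions, the lower, upper and set less orders are the only internally stable ones. Without compatibility, the internally stable ordinal orders on a universal space are exactly the orders $\preceq_{\mathcal H}$ and their mirrors. We have not determined whether this list remains complete on a fixed non-universal space, where Theorems 1, 2 and 3(a) still apply.

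The minmax order of Jahn and Ha fails both stability properties in dimension at least two, and its efficient sets need not be Borel. Even so, the possible limits of its perturbed solutions form exactly the set $R(F,X)$. For generic objectives, its perturbed solution sets converge under every perturbation of the objective and the constraint set that tends to zero.
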